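# The Round–Sample Trade-off of Constrained Best Arm Identification in Grouped Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grouped bandit, each of $N$ arms has $M$ attributes. The learner seeks the arm with the largest average mean among those whose attribute means all clear a threshold. We determine the minimax number of samples needed with $r$ rounds of adaptivity, for all $N$, $M$, gaps $\Delta\le1/8$ and error probabilities $\delta\le1/10$, up to factors that depend only on $r$. For small $\delta$ the answer is $(N+MN^{1/\lceil r/2\rceil})\Delta^{-2}\ln(1/\delta)$, so only every second round improves the order. For $M=N$ and $\ln(1/\delta)\asymp N^\theta$ with $0\le\theta<1$, reducing the cost to $N^2\Delta^{-2}$ times an $m$-fold iterated logarithm takes exactly $m(m+1)/2+2\lceil\theta/(1-\theta)\rceil$ rounds. The lower bounds already hold for deciding whether a feasible arm exists.

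## I. Introduction

A firm choosing a contractor may want the best overall rating, provided that no single service falls below a minimum standard. Ratings are gathered in survey waves. A wave can contain many questions, but all of them are fixed before any answer arrives. The firm therefore pays both for questions and for waves.

Dharod, Sravani, Heda and Moharir [1] modelled this selection problem as a constrained grouped bandit. Their policy, CSS-LUCB, pulls a set of arm-attribute pairs in each round. Its analysis gives $O(H_{\rm id}\ln(H_{\rm id}/\delta))$ rounds of up to $2M$ samples each, where the hardness index $H_{\rm id}$ has order $N/\Delta^2$ when all gaps have order $\Delta$. For known $\Delta$ and $M\le N$, a single round of uniform sampling uses no more samples than this, up to a constant. We ask how far the two counts can be reduced together.

### A. Our Contributions

We define an index $\Phi_r$ by a short recursion and prove that every $r$-round policy needs $\Omega_r(NM\Phi_r/\Delta^2)$ samples. We then give a policy that attains this bound. A second lower bound has an absolute constant and is tight up to polylogarithmic factors for all $r$.

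The main obstacle is that a policy cannot tell which infeasible arms it has overlooked until it has cleared the false alarms inside each arm. Every elimination step over arms must therefore wait for a search over attributes. Our lower bound shows that overlapping these searches cannot avoid the delay.

The results are minimax. Our policy is given $\Delta$, whereas CSS-LUCB is not. The lower bounds apply to both kinds of policy.

### B. Related Work

Mukherjee and Moharir [2] study the model of [1] with a fixed budget. On our hard instances, their guarantee requires a budget of order at least $NM\Delta^{-2}\ln N\ln(N/\delta)$. Cai and Kandasamy [3] treat separately testable constraints and obtain bounds that nearly match as $\delta\to0$. Related problems include max-min grouped bandits [4] and finding one arm above a threshold [5]. These works place no limit on the number of rounds.

The closest results on rounds concern ungrouped problems. Goyal and Saks [6] show that computing the OR of $n$ noisy bits with $O(n)$ queries takes $\Omega(\log^*n)$ rounds. Agarwal et al. [7] show that, for fixed $r$, finding the best of $n$ coins in $r$ rounds costs an $r$-fold iterated logarithm per coin. Trade-offs of this type also appear in [8] and, for sparse product models, in [9]. Our formula gives this rate when $M=1$ or $N=1$. To our knowledge, the trade-off with both arms and attributes was not known.

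We borrow several devices. Elimination with exponentially growing sample sizes comes from [6], [7], and our accuracy analysis follows median elimination [11]. Revealing extra information to simplify a posterior is standard in noisy computation [8], [10]. Hierarchical hard distributions are common in round lower bounds [7], [14].

## II. Problem Setting

Attribute $j\in[M]$ of arm $i\in[N]$ yields independent rewards in $[0,1]$ with mean $\mu_{ij}$. Arm $i$ is *feasible* if $\min_j\mu_{ij}\ge\mu_{\rm TH}$. The best arm $i^\star$ maximizes $\mu_i=\frac1M\sum_j\mu_{ij}$ over the feasible arms. The flag $f$ equals $1$ if a feasible arm exists and $0$ otherwise. Throughout,
$$\mu_{\rm TH}\in[1/4,3/4],\qquad 0<\Delta\le1/8,\qquad 0<\delta\le1/10,\qquad L=\ln(1/\delta).$$

An instance is *$\Delta$-separated* if the following two conditions hold.

1. If $i^\star$ exists, then $\min_j\mu_{i^\star j}\ge\mu_{\rm TH}+\Delta$.
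2. Every other arm is *violating* ($\min_j\mu_{ij}\le\mu_{\rm TH}-\Delta$) or *dominated* ($i^\star$ exists and $\mu_i\le\mu_{i^\star}-\Delta$).

In each round, a policy chooses how many samples to draw from each pair, using earlier rounds and private randomness. After $r$ rounds it names an arm or declares $f=0$. It has *budget* $B$ if it never draws more than $B$ samples in total.

Let $B_r$ be the least budget of an $r$-round policy whose error probability is at most $\delta$ on every $\Delta$-separated instance. A policy that stops correctly within $B$ samples and $r$ rounds with probability $1-\delta$, which is the form of guarantee in [1], can be truncated to have budget $B$.

We write $\exp^{(d)}$ and $\ln^{(d)}$ for $d$-fold iterates, and $C$ for absolute constants.

## III. Lower Bound

Let $c_0=2(1+L/N+L/M)$. For $c\ge c_0$, put $q=cN/L$ and define increasing *levels*
$$a_0=c,\qquad a_{s+1}=\min\{e^{a_s},\,qa_s\}.$$
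Let $k$ be the first index with $a_k\ge\max\{L,\ln N\}$. Define
$$d(a)=\begin{cases}1&\text{if }a\ge\max\{L,\ln M\},\\ \min\{d\ge2:\exp^{(d)}(a)\ge M\}&\text{otherwise,}\end{cases}$$
and
$$R(c)=\sum_{s=0}^kd(a_s),\qquad \Phi_r=\min\{c\ge c_0:R(c)\le r\}.$$
The function $R$ is nonincreasing, right-continuous and eventually equal to $1$, so the minimum exists. The index $\Phi_r$ is nondecreasing in $L$.

Informally, a budget of $cNM/\Delta^2$ pays for $a/\Delta^2$ samples of every attribute of $cN/a$ arms. After such a stage, about $Ne^{-a}$ violating arms typically go undetected, and with probability $\delta$ about $L/a$ do. The larger of these numbers sets the next level. Finding out which arms remain takes $d(a)$ rounds.

**Theorem 1 (Lower bound).** For all $N,M,r\ge1$,
$$B_r\ge C^{-r}\,\frac{NM\,\Phi_r}{\Delta^2}.$$

**Theorem 2 (Lower bound uniform in $r$).** For all $N,M,r\ge1$,
$$B_r\ge\frac{NM+\big(N+MN^{1/\lceil r/2\rceil}\big)L}{C\Delta^2}.$$

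The proofs are in the appendix. Both theorems hold for policies that only output $f$, and only on the following *hard instances*. Rewards are Bernoulli, and each attribute is *good* (mean $\mu_{\rm TH}+\Delta$) or *bad* (mean $\mu_{\rm TH}-\Delta$). At most one arm has no bad attribute, and every other arm has exactly one.

**Remark.** The infeasible hard instances have $H_{\rm id}=N/\Delta^2$. Suppose a policy with error at most $\delta$ stops correctly on them within $B$ samples with probability $1-\delta$. Truncating it, and answering $1$ on a time-out, gives $B\ge MH_{\rm id}/C$ by Theorem 2. Thus the bound $O(H_{\rm id}\ln(H_{\rm id}/\delta))$ in [1, Theorem 2] must be read as a count of rounds, as in its proof. As a count of attribute samples, it fails for $M=N\to\infty$.

## IV. Our Algorithm: Staged Screening

The policy keeps a *score* for each arm, which is its latest estimate of $\mu_i$. It *flags* arms that appear infeasible. A flag based on weak evidence is *provisional* and is audited while the next stage is already running.

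Set $c=\Phi_r$, $\varepsilon=\Delta/(4r)$ and $\gamma=2r+4$. To *measure* an attribute at level $b$ is to average $\lceil\gamma b/\varepsilon^2\rceil$ fresh samples of it.

> **Algorithm 1: Staged Screening**
>
> For $s=0,\dots,k$:
> 1. Activate the $N_s=\lceil cN/a_s\rceil$ unflagged arms with the highest scores, or all unflagged arms if there are fewer. For $s=0$, every arm is active.
> 2. Spend $d(a_s)$ rounds screening the active arms in parallel at level $a_s$.
> 3. In the first of these rounds, also audit the provisional flags of stage $s-1$.

### A. Sampling Criteria

To *screen* an arm at level $a$, let $d=d(a)$ and
$$b_j=\min\{\exp^{(j-1)}(a),\,Ma\},\qquad j=1,\dots,d.$$
All $M$ attributes start as candidates. In round $j$, measure every candidate at level $b_j$.

- After round $1$, the average of the $M$ measurements becomes the arm's score.
- After round $j<d$, keep the $\lceil Ma/b_{j+1}\rceil$ candidates with the lowest measurements.
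- After round $d$, flag the arm if its lowest measurement in that round is at most $\mu_{\rm TH}-\Delta/2$. That attribute is the *witness*. The flag is final if $b_d\ge L$ and provisional otherwise.

To *audit* a flag, measure its witness at level $L$. Lift the flag if the result is at least $\mu_{\rm TH}$, and make it final otherwise.

### B. Stopping Criteria

The policy stops after stage $k$. It returns the unflagged arm with the highest score, or declares $f=0$ if all arms are flagged.

## V. Analytical Performance Guarantees

**Theorem 3 (Upper bound).** Staged Screening uses at most $r$ rounds and $864\,r^4NM\Phi_r/\Delta^2$ samples. Its error probability is at most $\delta$ on every $\Delta$-separated instance. Consequently,
$$B_r=\Theta_r\big(NM\Phi_r/\Delta^2\big),$$
uniformly in $N$, $M$, $\Delta$ and $\delta$.

**Corollary 1 (High confidence).** With $h=\lceil r/2\rceil$,
$$B_r\le Cr^4\,\frac{NM\ln(eNM)+(N+MN^{1/h})L}{\Delta^2}.$$
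If $L\ge\min\{N,M\}\ln(eNM)$, then $B_r=\Theta_r\big((N+MN^{1/h})L/\Delta^2\big)$.

The constants in Theorems 1 and 3 do not match as $r$ grows. However, $N^{1/h}\le e$ once $h\ge\ln N$, and a policy may leave rounds unused. Theorem 2 and Corollary 1 therefore determine $B_r$ for every $r$ within a factor polylogarithmic in $NM$.

## VI. Explicit Rates

**Corollary 2.** Fix $r$ and $\theta\ge0$, and let $M=N\to\infty$ with $\delta=10^{-N^\theta}$. Put $J=\lceil\theta/(1-\theta)\rceil$ if $\theta<1$, and $J=\infty$ otherwise. Up to constants depending on $r$ and $\theta$,
$$\frac{\Delta^2B_r}{N^2}\asymp\begin{cases}N^{\theta-1+1/\lceil r/2\rceil}&\text{if }r\le2J,\\[2pt] \ln^{(m)}N&\text{if }\binom{m+1}2\le r-2J<\binom{m+2}2,\ m\ge1.\end{cases}$$

Table I lists some cases. For comparison, an ungrouped problem at constant $\delta$ gains one iterated logarithm with every round [7].

**Table I. Order of $\Delta^2B_r/N^2$ for $M=N$**

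| $\theta$ | $r=1,2$ | $r=3,4$ | $r=5$ | $r=6$ | $r=7$ | $r=8$ |
|---|---|---|---|---|---|---|
| $0$ | $\ln N$ | $\ln^{(2)}N$ | $\ln^{(2)}N$ | $\ln^{(3)}N$ | $\ln^{(3)}N$ | $\ln^{(3)}N$ |
| $1/2$ | $N^{1/2}$ | $\ln N$ | $\ln^{(2)}N$ | $\ln^{(2)}N$ | $\ln^{(2)}N$ | $\ln^{(3)}N$ |
| $2/3$ | $N^{2/3}$ | $N^{1/6}$ | $\ln N$ | $\ln N$ | $\ln^{(2)}N$ | $\ln^{(2)}N$ |
| $1$ | $N$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/4}$ |

## APPENDIX

## PROOF OF LOWER BOUNDS

A *tester* is an $r$-round policy with budget $B$ whose output $\hat f$ equals $f$ with probability at least $1-\delta$ on every hard instance. Its random seed is treated as part of the transcript.

Let $\mathbb P_0$ be the law when each arm has an independent, uniformly random bad attribute. Let $\mathbb P_i$ be the same, except that arm $i$ has none.

Put $\kappa=40\Delta^2$. Both reward means lie in $[1/8,7/8]$. Hence, between a good and a bad sample, in either order,
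$$\mathrm{KL}\le\chi^2\le\kappa.\tag{1}$$
The *weight* of a collection of samples is $\kappa$ times their number. By the chain rule (see [12]), the divergence between two transcript laws is at most the expected weight of the samples whose distributions differ.

Since $4\delta\le\delta^{1/3}$, data processing gives
$$Q(A)\ge\tfrac12,\ \ P(A)\le\delta\quad\Longrightarrow\quad \mathrm{KL}(Q\|P)\ge\tfrac12\ln\tfrac1{4\delta}\ge L/6.\tag{2}$$

### Proof of Theorem 2

We bound $B$ by each of the three terms separately.

*(i) The term $NL$.* Fix an infeasible hard instance, and compare it with the instance in which the bad attribute of arm $i$ is made good. By (2), that attribute receives expected weight at least $L/6$. Summing over $i$ gives $\kappa B\ge NL/6$.

*(ii) The term $NM$.* Some arm $i$ receives at most $B/N$ samples in $\mathbb P_0$-expectation. Modify the tester to stop and answer $1$ just before arm $i$ would exceed $10B/N$ samples. It then answers $0$ with probability at least $0.8$ under $\mathbb P_0$, and at most $0.1$ under $\mathbb P_i$.

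Convexity over the position of the bad attribute gives $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le10\kappa B/(NM)$. Pinsker's inequality bounds this divergence below by $0.98$.

*(iii) The term $MN^{1/h}L$, where $h=\lceil r/2\rceil$.* We may assume $r=2h$. Draw uniformly random nested sets
$$[N]=S_0\supseteq S_1\supseteq\dots\supseteq S_h,\qquad |S_s|=\lceil N^{1-s/h}\rceil,$$
and independent uniform attributes $j_{i,s}$ for $i\in[N]$ and $0\le s\le h$. Let $D(i)=\max\{s:i\in S_s\}$.

Define a time-varying environment $Q$. For $0\le s<h$, rounds $2s+1$ and $2s+2$ behave as follows.

- If $i\notin S_{s+1}$, only attribute $j_{i,D(i)}$ is bad, in both rounds.
- If $i\in S_{s+1}$, only $j_{i,s}$ is bad in round $2s+1$, and no attribute is bad in round $2s+2$.

Let $\nu$ be the instance with bad attributes $j_{i,D(i)}$. Let $\nu'$ be the same with the single arm of $S_h$ made feasible. In rounds $2s+1$ and $2s+2$, the environment $Q$ differs from either instance only on arms $i\in S_{s+1}$. On those arms it differs only at $j_{i,s}$ in the first round and at $j_{i,D(i)}$ in either round.

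Condition on $S_0,\dots,S_s$. The allocation of round $2s+1$ is independent of the later sets and of all $j_{i,s'}$ with $s'\ge s$. In that round, every $i\in S_s$ has bad attribute $j_{i,s}$, whether or not $i\in S_{s+1}$. So the allocation of round $2s+2$ is still independent of the later sets and of all $j_{i,s'}$ with $s'>s$.

Each requested sample therefore hits one of the differing positions with probability at most
$$\frac{2|S_{s+1}|}{M|S_s|}\le\frac4{MN^{1/h}}.$$
Consider the joint laws of the hidden variables and the transcript. The divergence from $Q$ to each of $\nu$ and $\nu'$ is at most $4\kappa B/(MN^{1/h})$. Some answer has $Q$-probability at least $1/2$, and it is wrong for one of $\nu$, $\nu'$. By (2), $\kappa B\ge MN^{1/h}L/24$. ∎

### Proof of Theorem 1

For $y>0$, write $\langle y\rangle=\max\{1,\lfloor y\rfloor\}$. Then $\langle y\rangle\ge\min\{1,y\}\langle y\rangle\ge y/2$.

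**Lemma 1.** A binomial variable with mean $y>0$ is at least $\langle y\rangle$ with probability at least $\min\{1,y\}/2$.

*Proof.* For $y\ge1$, a binomial median is at least $\lfloor y\rfloor$ [13]. For $y<1$, the probability is at least $1-e^{-y}\ge y/2$. ∎

**Lemma 2 (Masking).** Let $P$ and $P'$ be the good and bad laws, in either order, of a batch of weight at most $w$. Put $x=2e^w$. There is a probability law $\Pi$ with $P\ge\Pi/2$ and $P'\ge\Pi/(2x)$.

*Proof.* By (1), $\mathbb E_P[P/P']\le e^w$. Thus $A=\{P\le xP'\}$ has $P(A)\ge1/2$. Take $\Pi=P(\cdot\mid A)$. ∎

Lemma 2 gives another way to generate a batch. With probability $1/2$ under $P$, or $1/(2x)$ under $P'$, draw it from $\Pi$ and call the attribute *masked*. Otherwise draw it from the normalized remainder and *expose* the attribute, which means recording its true status in the transcript.

The law of the samples is unchanged, and hence so is the tester's behaviour. We use both orders of the two laws.

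- A *hiding mask* takes $P$ good. Masking multiplies the attribute's bad-to-good likelihood ratio by $1/x$.
- A *decoy mask* takes $P$ bad. Masking multiplies this ratio by $x$.

An attribute exposed as good has ratio $0$. From now on, transcripts include the masks and exposures.

**Step 1: Parameters.** Run $120r+1$ copies of the tester in parallel and take the majority answer. The error is at most $(4\delta)^{60r}\le\delta^{20r}$. Since $\Phi_r$ is nondecreasing in $L$, it suffices to prove the theorem when $L\ge43r$.

Set
$$\beta=\max\Big\{\frac{\kappa B}{NM},\,c_0\Big\},\qquad g=3072^r,\qquad G=2rg,\qquad K=3G^2,\qquad c=K\beta.$$
Theorem 2 gives $\beta\le C\Delta^2B/(NM)$. It is therefore enough to show that $R(c)\le r$.

Suppose instead that $R(c)>r$. Assign the $r$ rounds in order to stages $0,1,\dots$, of lengths $d(a_0),d(a_1),\dots$. The last stage reached may be incomplete. Call round number $d(a_s)$ of stage $s$ *closing*, and call the others *open*. Closing rounds occur only in stages $s<k$, where $a_s<\ln(N/\delta)$.

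**Step 2: The process.** We maintain $n$ *live* arms. In each live arm, all exposed attributes are good. The remaining attributes are $u$ *reserves*, each with likelihood ratio $\lambda$, and $v$ *decoys*, each with ratio $\rho$. Initially $(n,u,v,\lambda)=(N,M,0,1)$. All these parameters evolve deterministically.

The likelihood of a transcript $\omega$ factorizes over attributes. Hence, for each live arm $i$,
$$\frac{\mathbb P_0(\omega)}{\mathbb P_i(\omega)}=z:=\frac{u\lambda+v\rho}M.\tag{3}$$

At the start of a stage with $d(a_s)\ge2$, relabel $\lfloor u/2\rfloor$ reserves as decoys, so that $\rho=\lambda$. In each round, once the tester has chosen its allocation, proceed as follows.

1. Select the $n'=\lceil n/2\rceil$ live arms with the least weight in this round.
2. In each selected arm, the $\lceil u/2\rceil$ lightest reserves each have weight at most $w_U=4\beta NM/(nu)$. Give them hiding masks with $x_U=2e^{w_U}$.
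3. If the round is open, the $\lceil v/2\rceil$ lightest decoys each have weight at most $w_V=4\beta NM/(nv)$. Give them decoy masks with $x_V=2e^{w_V}$.
4. Expose all other attributes.

A superscript $+$ denotes the value after the round. Set $u^+=\lceil u/4\rceil$ and $\lambda^+=\lambda/x_U$. In a closing round set $v^+=0$. In an open round set
$$y=\frac{\lceil v/2\rceil}{2x_V},\qquad v^+=\langle y\rangle,\qquad\rho^+=\rho x_V.$$
If more than $u^+$ reserves or $v^+$ decoys remain masked, expose the surplus in index order. A selected arm *survives* if it has $u^+$ masked reserves, $v^+$ masked decoys and no attribute exposed as bad.

Let $\varphi$ be the conditional probability under $\mathbb P_i$ that the selected arm $i$ survives. Enough reserves stay masked with probability at least $1/2$, by symmetry of the binomial law. Together with Lemma 1, this gives
$$\varphi\ge\tfrac12\ \text{ (closing)},\qquad\varphi\ge\tfrac14\min\{1,y\}\ \text{ (open)}.\tag{4}$$

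Under $\mathbb P_0$, the posterior is a product over arms, so selected arms survive independently given the past. By (3), each survives with probability
$$p=\varphi z^+/z.\tag{5}$$

Set $n^+=\langle n'p\rangle$ in an open round. In the closing round of stage $s$, set
$$n^+=\max\{\langle n'p\rangle,\lceil L/a_s\rceil\}.$$
The round *succeeds* if at least $n^+$ arms survive. In that case the first $n^+$ survivors stay live. Otherwise we abandon the process.

A round and a relabelling together divide $u$ by at most $8$, so $u\ge M/8^r$ throughout. If $M\le K$, then $c\ge2K+2L$, every stage has length $1$, and no decoys are used. If $M>K$, then $u\ge2$, and each relabelling produces $v\ge M/8^r$ decoys.

**Step 3: Open rounds.** Just after relabelling, $v\rho\ge u\lambda/2$. Open rounds preserve this inequality, because $yx_V\ge v/4$ and $x_U\ge8$ give
$$v^+\rho^+\ge v\rho/8,\qquad u^+\lambda^+\le u\lambda/8.$$
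Thus $z\le3v\rho/M$. By (4) and (5),
$$p\ge\frac{\min\{1,y\}\langle y\rangle x_V}{12v}\ge\frac1{96}.$$
An open round therefore succeeds with conditional probability at least $1/192$, and $n^+\ge n/384$.

Let $\alpha_s=\beta N/n$, with $n$ taken at the start of stage $s$. Note that $\alpha_s\ge\beta\ge2$. We prove by induction that
$$K\alpha_s\le a_s.\tag{6}$$
This is an equality for $s=0$. Assume it for stage $s$, and write $\alpha=\alpha_s$. The bounds on $n$ and $u$ show that, throughout the stage,
$$n'\ge\frac{\beta N}{G\alpha},\qquad w_U\le\frac{g\alpha}{96},\qquad w_V\le G\,\frac{\alpha M}v.\tag{7}$$
In the first round of the stage we also have $w_V\le g\alpha/96$.

Let $\psi_j=\alpha M/v\ge1$, evaluated before round $j$ of the stage. Then $\psi_1\le G\alpha$. If round $j$ is open, then $y\ge ve^{-w_V}/8$, and so
$$\psi_{j+1}\le\frac{2\alpha M}y\le16\psi_je^{G\psi_j}\le e^{2G\psi_j}.$$
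By (6), $3G\psi_1\le a_s$. Since $3Ge^{2G\psi}\le e^{3G\psi}$ for $\psi\ge1$, induction on $j$ gives $3G\psi_j\le\exp^{(j-1)}(a_s)$. The last display then yields
$$M/y\le\exp^{(j)}(a_s).$$

An open round has $j<d(a_s)$, which leaves two cases.

- If $\exp^{(j)}(a_s)<M$, then $y>1$ and $\varphi\ge1/4$.
- Otherwise $j=1$ and $a_s<L$. Then $\varphi\ge e^{-w_V}/16\ge e^{-g\alpha}\ge\delta^{G/K}$.

Hence every round of the stage, open or closing, satisfies
$$\varphi\ge e^{-g\alpha}\qquad\text{and}\qquad\varphi\ge\delta^{G/K}/4.\tag{8}$$

**Step 4: Closing rounds.** Let $z_{\rm in}$ be the value of $z$ at the start of the stage, and let $d=d(a_s)\le r$. Since $p\le1$, equations (5) and (8) show that each open round multiplies $z$ by at most $e^{g\alpha}$. By (7), each round divides $\lambda$ by at most $e^{g\alpha}$. In the closing round we therefore have
$$z\le z_{\rm in}e^{(d-1)g\alpha},\qquad z^+\ge z_{\rm in}8^{-r}e^{-dg\alpha}.$$
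It follows that $p\ge e^{-G\alpha}$. Using (6), (7) and $a_s<\ln(N/\delta)$,
$$n'p\ge Ne^{-2G\alpha}\ge N(\delta/N)^{2G/K}\ge\delta^{2G/K}.\tag{9}$$

If $n^+=\langle n'p\rangle$, Lemma 1 shows that the round succeeds with probability at least $\delta^{2G/K}/2$.

Otherwise $L/a_s>1$. Then $n^+\le2L/a_s\le n'$, by (6), (7) and $\beta N\ge2L$. The first $n^+$ selected arms all survive with probability
$$p^{n^+}\ge e^{-2G\alpha L/a_s}\ge\delta^{2G/K}.$$

The two terms defining $n^+$ give two bounds on $\alpha_{s+1}=\beta N/n^+$. From the first inequality in (9),
$$K\alpha_{s+1}\le2K\beta e^{2G\alpha}\le e^{K\alpha}\le e^{a_s}.$$
From $n^+\ge L/a_s$,
$$K\alpha_{s+1}\le K\beta Na_s/L=qa_s.$$
This proves (6) for $s+1$.

**Step 5: Contradiction.** Let $E$ be the event that all $r$ rounds succeed. Since $2Gr/K\le1/8$ and $L\ge43r$, Steps 3 and 4 give
$$\mathbb P_0(E)\ge\big(\delta^{2G/K}/192\big)^r\ge\delta^{1/4}.$$

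In every round $n^+\ge np/4$, so (5) gives $n^+/z^+\ge(\varphi/4)\,n/z$. Initially $n/z=N$. By (8), the final values satisfy
$$\frac n{Nz}\ge\big(\delta^{G/K}/16\big)^r\ge\delta^{1/4}.$$

For each transcript in $E$, sum $\mathbb P_i(\omega)=\mathbb P_0(\omega)/z$ over its live arms. This gives
$$\delta\ge\frac1N\sum_{i=1}^N\mathbb P_i(\hat f=0)\ge\delta^{1/4}\,\mathbb P_0(E,\ \hat f=0)\ge\delta^{1/4}(\delta^{1/4}-\delta)>\delta,$$
a contradiction. Hence $R(c)\le r$, and $\Phi_r\le K\beta\le C^r\Delta^2B/(NM)$. ∎

## PROOF OF UPPER BOUND

**Lemma 3.** In every stage $s\le k$:

(a) $a_s\le cN$.

(b) $b_d\ge\ln M$.

(c) If $b_d<L$, then $s\le k-2$ and $b_d\ge a_{s+1}$.

*Proof.* Part (a) is clear for $s=0$. For $s\ge1$, either $a_{s-1}<L$, so that $qa_{s-1}<cN$, or $a_{s-1}<\ln N$, so that $e^{a_{s-1}}<N$.

Part (b) follows from the definition of $d$ and from $Ma_s\ge\ln M$.

For (c), we have $a_s\le b_d<L$, so $s<k$ and $d\ge2$. Since $Ma_s\ge Mc>L$, it follows that $b_d\ge e^{a_s}\ge a_{s+1}$. Hence $a_{s+1}<L$ and $s+1<k$. ∎

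**Rounds and budget.** The policy uses $R(c)\le r$ rounds. By Lemma 3(a), a screening round uses at most
$$\frac{2cN}{a_s}\cdot\frac{2Ma_s}{b_j}\cdot\frac{2\gamma b_j}{\varepsilon^2}=\frac{8\gamma cNM}{\varepsilon^2}$$
samples. Audits add at most $2N\gamma L/\varepsilon^2\le\gamma cNM/\varepsilon^2$ per round. Since $\gamma\le6r$, the total is at most $864\,r^4cNM/\Delta^2$.

Call an estimate *inaccurate* if its error is at least $\varepsilon$.

**Lemma 4.** Consider one screening at level $a$, together with its audit if there is one.

(a) The score is inaccurate with probability at most $\min\{e^{-\gamma a},\delta^\gamma\}$.

(b) A violating arm receives no flag with probability at most $e^{-\gamma a}$.

(c) A flag is raised and then lifted with probability at most $e^{-\gamma b_d}$.

(d) Arm $i^\star$ receives a final flag with probability at most $\delta^\gamma$.

*Proof.* By Hoeffding's inequality, a measurement at level $b$ is inaccurate with probability at most $2e^{-2\gamma b}$. The score is inaccurate with probability at most $2e^{-2\gamma Ma}$. Since $Ma\ge\max\{a,L\}$, part (a) follows.

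In a round $j<d$, the least true mean among the candidates rises by at most $2\varepsilon$, unless its attribute is measured inaccurately or every retained candidate is. By Markov's inequality, this exception has probability at most
$$2e^{-2\gamma b_j}(1+b_{j+1}/a)\le2e^{-(2\gamma-1)b_j}.$$
By Lemma 3(b), some measurement of round $d$ is inaccurate with probability at most
$$2Me^{-2\gamma b_d}\le2e^{-(2\gamma-1)b_d}.\tag{10}$$
Outside these events, a violating arm has a last-round measurement of at most $\mu_{\rm TH}-\Delta+2d\varepsilon\le\mu_{\rm TH}-\Delta/2$. Their total probability is at most $2re^{-(2\gamma-1)a}\le e^{-\gamma a}$, which proves (b).

A lifted flag requires $b_d<L$ and two measurements of the witness that differ by at least $\Delta/2\ge2\varepsilon$. One of them is inaccurate. Adding $2e^{-2\gamma L}$ to (10) proves (c).

A final flag on $i^\star$ requires either an inaccurate last-round measurement with $b_d\ge L$, or an inaccurate audit. This proves (d). ∎

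**Correctness.** Call an arm other than $i^\star$ a *rival* if it is unflagged and its score exceeds $\mu_{i^\star}-\Delta/2$. If $f=0$, every unflagged arm is a rival.

Let $X_s$ count the active arms of stage $s$ that are rivals at its end. Let $Y_s$ count the flags of stage $s-1$ that are lifted, with $Y_0=0$. Lemma 3(c) gives $Y_k=0$.

Conditionally on the history before the relevant screening, each count is a sum of at most $N$ independent indicators. By Lemma 4(a)–(c) and Lemma 3(c), each indicator has mean at most $e^{-\gamma a_s}$.

For $s<k$, put $x=N_{s+1}/2$. The recursion for $a_{s+1}$ gives
$$x\ge\max\{Ne^{-a_s},\,L/(2a_s)\}.$$
By the Chernoff bound, each of $X_s$ and $Y_s$ is at least $x$ with probability at most
$$\Big(\frac{eNe^{-\gamma a_s}}x\Big)^x\le e^{-(\gamma-2)a_sx}\le\delta^{r+1}.$$
Also, $\mathbb P(X_k>0)\le Ne^{-\gamma a_k}\le\delta^{\gamma-1}$.

There are at most $r$ stages. With probability at least $1-4r\delta^{r+1}\ge1-\delta$, all of the following therefore hold:

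- $X_s+Y_s<N_{s+1}$ for every $s<k$;
- $X_k=0$;
- if $i^\star$ exists, all its scores are accurate and it never receives a final flag.

On this event, we show by induction that every rival at the start of a stage is active. This holds for stage $0$. If it holds for stage $s$, then each rival at the end of that stage is counted by $X_s$ or $Y_s$. For $s<k$, the rivals together with $i^\star$ thus number at most $N_{s+1}$. They outscore all other unflagged arms, so every rival is active in stage $s+1$.

After stage $k$, no rival remains. By Lemma 3(c), no provisional flag remains either. If $f=0$, every arm is flagged. Otherwise $i^\star$ is unflagged and has the highest score among unflagged arms. This proves Theorem 3. ∎

## PROOF OF COROLLARIES

**Corollary 1.** Take
$$c=2\big(1+\ln(NM)+L/M+LN^{1/h-1}\big)\ge c_0.$$
Then $q\ge N^{1/h}$, and $e^a\ge Na$ for all $a\ge c$. Thus $a_{s+1}\ge N^{1/h}a_s$, which gives $k\le h-1$. Since $c\ge\ln M$, each stage has at most two rounds, and the last has one. Hence $R(c)\le2h-1\le r$. Theorems 2 and 3 now give both claims. ∎

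**Corollary 2.** If $r\le2J$, then $\theta+1/\lceil r/2\rceil>1$, and the claim follows from Theorem 2 and Corollary 1. Now let $r>2J$, and let $N$ be large.

For the upper bound, take $c=\ln^{(m)}N$, so that $q\ge N^{1-\theta}$. Then $a_s=\ln^{(m-s)}N$ for $s\le m-1$, and
$$a_{m-1+J}=q^J\ln N\ge\max\{L,\ln N\}.$$
The first $m-1$ stages have lengths $m,m-1,\dots,2$. They are followed by at most $J$ stages of length $2$ and one of length $1$. So $R(c)\le\binom{m+1}2+2J\le r$.

For the lower bound, take $c=\eta\ln^{(m)}N$, where
$$\eta=\tfrac12\big(\theta-(J-1)(1-\theta)\big)\in(0,\tfrac12].$$
For $s\le m-1$ we have $a_s\le\eta\ln^{(m-s)}N$, so $s<k$ and $d(a_s)\ge m-s+1$. For $0\le j<J$ we have $a_{m+j}\le N^\eta q^j<L$, because $q=N^{1-\theta+o(1)}$. These $J$ stages have length at least $2$, and at least one further stage follows. So $R(c)\ge\binom{m+2}2+2J>r$.

Hence $\eta\ln^{(m)}N\le\Phi_r\le\ln^{(m)}N$, and Theorems 1 and 3 complete the proof. ∎

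## References

[1] S. Dharod, M. P. Sravani, S. Heda and S. Moharir, "Constrained best arm identification in grouped bandits," arXiv:2412.08031, 2024.

[2] R. Mukherjee and S. Moharir, "Fixed-budget constrained best arm identification in grouped bandits," arXiv:2603.04007, 2026.

[3] T. Cai and K. Kandasamy, "Constrained best arm identification with tests for feasibility," arXiv:2511.09808, 2025.

[4] Z. Wang and J. Scarlett, "Max-min grouped bandits," arXiv:2111.08862, 2021.

[5] Z. Li and W. C. Cheung, "Closing the gap on the sample complexity of 1-identification," arXiv:2601.15620, 2026.

[6] N. Goyal and M. Saks, "Rounds vs. queries tradeoff in noisy computation," *Theory of Computing*, vol. 6, pp. 113–134, 2010.

[7] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," COLT, 2017.

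[8] V. Cohen-Addad, F. Mallmann-Trenn and C. Mathieu, "Instance-optimality in the noisy value- and comparison-model," arXiv:1806.08182, 2018.

[9] Y. Peng and Q. Yang, "Feedback rounds and query costs in sparse product pure exploration," arXiv:2611.33245, 2026.

[10] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, pp. 1001–1018, 1994.

[11] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

[12] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, vol. 17, 2016.

[13] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, pp. 13–18, 1980.

[14] C. Tao, Q. Zhang and Y. Zhou, "Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits," FOCS, 2019.
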